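\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\title{Counting Covered Marginals One Order at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bound of Afrati, Sharma, Ullman, and Ullman on the number of data-cube marginals that one reducer can compute. If every dimension has extent $d\ge2$ and $q\ge d^{k-1}$, then $q$ points of the cube cover at most $\frac{q}{d^k}\binom{\log_dq}{k}$ marginals of order $k$. (For smaller $q$ nothing is covered, and the formula can be negative.) The idea is that the covered marginals of order $k$ that aggregate over the same dimensions are points of a smaller cube, in which covered marginals of order $k+1$ appear as lines. The bound for all $k$ is therefore a product of bounds for lines, and those need only the inequality of the arithmetic and geometric means. The same argument bounds the replication rate from below when the extents differ.
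\end{abstract}

\section{Background}
\label{background-sect}

\subsection{Marginals}
Fix an integer $d\ge2$. The {\em points} of an $n$-dimensional data cube of {\em extent} $d$ are the members of $\{0,\ldots,d-1\}^n$. A {\em marginal} is a list of length $n$ whose entries are values or stars, and its {\em order} is the number of stars. We identify a marginal of order $k$ with the $d^k$ points obtained by filling in its stars. A marginal of order 1 is a {\em line}.

A set $S$ of points {\em covers} a marginal if it contains all the points of that marginal. Write $N_k(S)$ for the number of marginals of order $k$ that $S$ covers, and $f_{k,n}(q)$ for the maximum of $N_k(S)$ over sets of at most $q$ points. Throughout, $q\ge1$ and $0\le k\le n$.

\begin{example}
\label{running-ex}
Let $d=2$ and $n=3$, and let $S$ consist of all points except $111$. The second-order marginals that $S$ covers are $0{*}{*}$, ${*}0{*}$, and ${*}{*}0$. Thus $N_2(S)=3$.
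\end{example}

\subsection{Reducer Size and Replication Rate}
In the model of \cite{ADSU13}, a one-round MapReduce algorithm for the marginals of order $k$ is described by a {\em mapping schema}. The schema gives each reducer a set of at most $q$ points, so that each marginal of order $k$ is covered at some reducer. We call $q$ the {\em reducer size}. The {\em replication rate} $r$ is the sum of the sizes of these sets, divided by the number of points in the cube.

\subsection{The Bound and Its Range}
\label{range-subsect}
For real $x$, let $\binom{x}{k}=x(x-1)\cdots(x-k+1)/k!$. The main theorem of Afrati, Sharma, Ullman, and Ullman \cite[Theorem~4.2]{ASUU15} is the inequality
\begin{equation}
\label{main-eq}
f_{k,n}(q)\le\frac{q}{d^k}\binom{\log_dq}{k}.
\end{equation}
They define $\binom{x}{k}$ by the gamma function, which gives the same values.

The inequality is printed there with no condition on $q$, but one is needed: for $d=3$ and $k=q=2$, the right side is negative. We shall prove Equation~\ref{main-eq} for all $q\ge d^{k-1}$. For smaller $q$, a marginal of order $k$ does not fit in $q$ points, so the left side is 0. Hence Equation~\ref{main-eq} holds whenever its right side is nonnegative, which is every case in which it could hold.

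\section{Related Work}
\label{related-sect}
The proof in \cite{ASUU15} is a double induction on $k$ and $n$. It cuts the cube into $d$ slices, and must then show that a function of the $d$ slice sizes is largest when they are equal. That step is argued only informally, as the authors say. It is also delicate, since the function has the same value when one slice holds all the points as when the slices are equal. Our proof has no such optimization.

The closest earlier results are exact ones. Bollob\'as and Radcliffe \cite{BR90} found the largest number of $k$-dimensional faces in a subset of the Boolean cube of given size, and Bollob\'as and Leader \cite{BL90} did so for every $d$. For $d=2$, there is a proof by compression in \cite{BLL16}, and Simon \cite{Simon24} gives a short proof based on a lemma of Graham about binary digits. These theorems are finer than Equation~\ref{main-eq}, and we do not reprove them. As a route to Equation~\ref{main-eq}, however, they require two stages. One first proves that a particular set is extremal, and then, unless $q$ is a power of $d$, one must estimate its number of faces. For $d=2$ that number is $\sum_{j<q}\binom{h(j)}{k}$, where $h(j)$ counts the 1's in the binary expansion of $j$. We need neither stage.

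Our Lemma~\ref{line-lemma} is not new. For $d=2$ it is the usual logarithmic form of the edge-isoperimetric inequality for the cube; see \cite{Hart76}. The proof we give is the entropy argument of Boucheron, Lugosi, and Massart \cite{BLM13}, extended to product graphs in \cite{DS25}, with the chain rule written out as a telescoping product.

What we add is Lemma~\ref{step-lemma}, which shows that this first-order case already implies the theorem for every order. Its ingredients have precedents for $d=2$. The sets $S_K$ in its proof are the iterated ``reductions'' of learning theory \cite{KW07}, and a similar double count gives the derivative of the cube polynomial of a median graph \cite{BKS03}. Obtaining a real binomial coefficient one factor at a time is in the spirit of the proofs of Lov\'asz's form of the Kruskal--Katona theorem in \cite{Keevash08,CY24}. None of the results in this section is assumed in what follows.

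\section{Marginals Are Lines in Smaller Cubes}
\label{proof-sect}

\subsection{Counting Lines}
We shall spread a total cost of $|T|\log_d|T|$ over the coordinates of the points of a set $T$, in such a way that every covered line accounts for at least $d$ of it.

\begin{lemma}
\label{line-lemma}
Every nonempty set $T$ of points satisfies $d\,N_1(T)\le|T|\log_d|T|$.
\end{lemma}

\begin{proof}
For $x\in T$, let $t_i(x)$ be the number of points of $T$ that agree with $x$ in the first $i$ dimensions, and let $p_i(x)=t_i(x)/t_{i-1}(x)$. Give the pair $(x,i)$ the cost $-\log_dp_i(x)\ge0$. Since $p_1(x)\cdots p_n(x)=1/|T|$, the costs of all pairs total $|T|\log_d|T|$.

To a covered line $L$ with its star in dimension $i$, assign the $d$ pairs $(x,i)$ with $x\in L$. No pair is assigned to two lines. The points of $L$ agree in the first $i-1$ dimensions and take each value once in dimension $i$, so $\sum_{x\in L}p_i(x)=1$. By the inequality of the arithmetic and geometric means, $\prod_{x\in L}p_i(x)\le d^{-d}$. That is, the pairs assigned to $L$ cost at least $d$ in all.
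\end{proof}

\subsection{From One Order to the Next}

\begin{lemma}
\label{step-lemma}
If $|S|\le q$ and $0\le k<n$, then
$$d(k+1)\,N_{k+1}(S)\le(\log_dq-k)\,N_k(S).$$
\end{lemma}

\begin{proof}
For a set $K$ of $k$ dimensions, take the marginals covered by $S$ whose stars are exactly in $K$, and erase the stars. The result is a set $S_K$ of points in a cube of $n-k$ dimensions. These marginals are disjoint and have $d^k$ points each, so $|S_K|\le q/d^k$.

If we put the stars back, the lines covered by $S_K$ become exactly the marginals of order $k+1$ that are covered by $S$ and have stars throughout $K$. Each covered marginal of order $k+1$ arises from $k+1$ choices of $K$. Applying Lemma~\ref{line-lemma} to each nonempty $S_K$, we get
$$d(k+1)\,N_{k+1}(S)=\sum_Kd\,N_1(S_K)\le\sum_K|S_K|\log_d\frac{q}{d^k}=(\log_dq-k)\,N_k(S).\qedhere$$
\end{proof}

\begin{example}
In Example~\ref{running-ex}, let $K$ consist of the third dimension. The covered marginals $00{*}$, $01{*}$, and $10{*}$ give $S_K=\{00,01,10\}$. This set covers the lines $0{*}$ and ${*}0$, which stand for $0{*}{*}$ and ${*}0{*}$. The three choices of $K$ yield six lines, two for each covered second-order marginal.
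\end{example}

\subsection{The Bound on Covered Marginals}

\begin{theorem}
\label{main-th}
If $q\ge d^{k-1}$ and $|S|\le q$, then
$$N_k(S)\le\frac{|S|}{d^k}\binom{\log_dq}{k}.$$
In particular, Equation~\ref{main-eq} holds for all $q\ge d^{k-1}$.
\end{theorem}

\begin{proof}
We use induction on $k$.

\noindent{\small BASIS}: $N_0(S)=|S|$.

\noindent{\small INDUCTION}: For order $k+1$ we are given $q\ge d^k$, so $\log_dq-k\ge0$. By Lemma~\ref{step-lemma} and the inductive hypothesis,
$$N_{k+1}(S)\le\frac{\log_dq-k}{d(k+1)}\cdot\frac{|S|}{d^k}\binom{\log_dq}{k}=\frac{|S|}{d^{k+1}}\binom{\log_dq}{k+1}.\qedhere$$
\end{proof}

The proof of the main theorem is now complete.

\subsection{Consequences for MapReduce}
Both corollaries drawn in Section~4 of \cite{ASUU15} follow at once.

\begin{corollary}
If $q=d^m$ for an integer $m$ with $k\le m\le n$, then a marginal of order $m$ covers as many marginals of order $k$ as any set of at most $q$ points.
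\end{corollary}

\begin{proof}
We may keep any $k$ of its $m$ stars and fill in the others in $d^{m-k}$ ways. It therefore covers $d^{m-k}\binom{m}{k}$ marginals of order $k$, which is the right side of Equation~\ref{main-eq}.
\end{proof}

\begin{corollary}
\label{rate-corr}
Every mapping schema with reducer size $q$ for the marginals of order $k$ has $r\ge\binom{n}{k}/\binom{\log_dq}{k}$.
\end{corollary}

\begin{proof}
Some reducer covers a marginal, so $q\ge d^k$. The sizes of the reducers' sets total $rd^n$, and these sets cover all $d^{n-k}\binom{n}{k}$ marginals. Summing Theorem~\ref{main-th} over the reducers gives $d^{n-k}\binom{n}{k}\le rd^{n-k}\binom{\log_dq}{k}$.
\end{proof}

\section{Unequal Extents}
\label{unequal-sect}
Now let dimension $i$ have extent $d_i\ge2$. Section~5 of \cite{ASUU15} gives algorithms for this case, but no lower bound. The argument above supplies one. In this section logarithms are to base 2. Let $w_i=\log d_i$, and for a set $K$ of dimensions let $w(K)=\sum_{i\in K}w_i$. For a sequence $\sigma=(i_1,\ldots,i_\ell)$ of distinct dimensions, define
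$$a(\sigma)=\prod_{j=1}^{\ell}\frac{w_{i_j}}{\log q-w_{i_1}-\cdots-w_{i_{j-1}}}.$$
If a mapping schema for order $k$ exists, then $w(K)\le\log q$ for every set $K$ of $k$ dimensions, so the denominators are positive for $\ell\le k$.

\begin{theorem}
\label{unequal-th}
Every mapping schema with reducer size $q$ for the marginals of order $k$ has $r\ge\sum_\sigma a(\sigma)$, where $\sigma$ ranges over all sequences of $k$ distinct dimensions.
\end{theorem}

\begin{proof}
Let $S$ be the set at one reducer, and define $S_K$ as before. Then $P_K=2^{w(K)}|S_K|\le q$ is the number of points lying in covered marginals whose stars are exactly in $K$.

In the proof of Lemma~\ref{line-lemma}, a line with its star in dimension $i$ now costs at least $d_iw_i$. For $i\notin K$, the set $S_K$ covers $|S_{K\cup\{i\}}|$ such lines. Hence $\sum_{i\notin K}d_iw_i|S_{K\cup\{i\}}|\le|S_K|(\log q-w(K))$. Multiplying by $2^{w(K)}$ gives
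\begin{equation}
\label{unequal-eq}
\sum_{i\notin K}w_iP_{K\cup\{i\}}\le(\log q-w(K))\,P_K.
\end{equation}
Write $P_\sigma$ for $P_K$ when $K$ is the set of entries of $\sigma$, and write $\sigma i$ for $\sigma$ followed by $i$. For $\sigma$ of length less than $k$, Equation~\ref{unequal-eq} says that $\sum_{i\notin\sigma}a(\sigma i)P_{\sigma i}\le a(\sigma)P_\sigma$. Starting from the empty sequence and applying this fact $k$ times, we find
$$\sum_{|\sigma|=k}a(\sigma)P_\sigma\le|S|.$$
Now sum over the reducers. If the cube has $D$ points, the right sides total $rD$. For each $\sigma$ of length $k$, the numbers $P_\sigma$ total at least $D$, because the marginals with those stars partition the cube and each is covered somewhere.
\end{proof}

When all extents equal $d$, Theorem~\ref{unequal-th} is Corollary~\ref{rate-corr}.

\begin{example}
Take twelve dimensions, four each of extents 8, 16, and 64, with $k=2$ and $q=2^{13}$. The construction in Section~5.2 of \cite{ASUU15} achieves $r=26$. The $w_i$ sum to 52, so Theorem~\ref{unequal-th} shows that every schema has
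$$r\ge\sum_i\frac{w_i}{13}\cdot\frac{52-w_i}{13-w_i}=\frac{4}{13}\left(\frac{3\cdot49}{10}+\frac{4\cdot48}{9}+\frac{6\cdot46}{7}\right)>23.2.$$
\end{example}

\section{Conclusions and Open Problems}
The bound on covered marginals of order $k$ is the bound on covered lines, used $k$ times. The factor $\log_dq-j$ of the binomial coefficient appears because at most $q/d^j$ parallel marginals of order $j$ fit in a reducer.

Two questions remain. First, our argument does not give the exact value of $f_{k,n}(q)$ between powers of $d$, and we do not know whether the theorem of \cite{BL90} can be derived from its first-order case in a similar way. Second, Theorem~\ref{unequal-th} is only a lower bound, and we do not know how closely mapping schemas can approach it for arbitrary extents.

\end{document}
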